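# Sharp conditions for an inertial shrinking forward–backward algorithm to detect inconsistency in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Kumam, Khan, Ngiamsunthorn and Kaewkhao proposed an inertial shrinking projection algorithm for a common solution of a split equilibrium problem, a fixed point problem and a monotone inclusion, assuming that such a solution exists. We study how far this assumption can be weakened. Call a parameter schedule *reliable* if the algorithm, with the constraint set as its first shrinking set, never converges to a non-solution. Suppose that each of the three problems is solvable, that the fixed point operator is demicontractive and Lipschitz on bounded sets, and that the parameters stay in compact subsets of their ranges.

If the first two problems share a solution and the other parameters have finite quadratic variation, a schedule is reliable exactly when its forward–backward relaxation sequence has infinite quadratic variation. Without the shared solution, and with constant resolvent parameters, a reliable schedule can approach its limit at the rate $O(k^{-\nu})$ exactly for $\nu\le1/2$ if $(1-\lambda)m<\gamma$, and exactly for $\nu\le1/4$ otherwise. Here $\lambda$ is the limiting relaxation, $m$ the step size and $\gamma$ the cocoercivity constant. The counterexamples lie in $\mathbb R^3$ and use a firmly nonexpansive operator and zero inertia.

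**MSC:** 47H05; 47H10; 47J25; 65K05

**Keywords:** Shrinking projection; Forward–backward splitting; Split equilibrium problem; Demicontractive operator; Inconsistent problem; Quadratic variation

## 1 Introduction

Optimization models often impose several requirements on one unknown. Splitting algorithms treat these requirements in turn, and their analysis usually assumes that all of them can be met at once. This is often the hardest hypothesis to verify.

Monotone inclusions are commonly treated by the forward–backward method [11]. Fixed points of demicontractive operators are approximated by relaxed iterations [10]. Split equilibrium problems [13] are handled through resolvents of bifunctions [8]. In 2021, Arfat et al. [2] combined these three steps with inertial extrapolation and the shrinking projection method of Takahashi et al. [16]. Their strong convergence theorem assumes that the common solution set $\Gamma$ is nonempty. Related results on inertial shrinking projections [17] and on sharp thresholds for vanishing resolvent parameters [15] also assume solvability.

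For a single operator, projection methods of this kind can decide solvability. In 2000, Solodov and Svaiter [14] showed that their iterates tend to infinity when there is no solution. Bauschke and Combettes [4] obtained a general trichotomy for Haugazeau's method; see also [1] for shrinking projections. These are the closest results known to us. For a composition, however, they concern fixed points of the composed map. Such points may exist when $\Gamma=\emptyset$ [3, 7], and they may move with the relaxation parameters [6].

We ask how much the parameters must move to prevent the algorithm of [2] from converging to such a false solution. For separately solvable problems with a demicontractive operator that is Lipschitz on bounded sets, we prove the following.

- Suppose that the split equilibrium and fixed point problems share a solution, and that all parameters except the last relaxation $\lambda_k$ have finite quadratic variation in the sense of Wiener [18]. False limits are excluded exactly when $(\lambda_k)$ has infinite quadratic variation (Theorem 3.3).
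- The monotone relaxation sequences prescribed in [2] always admit false limits (Theorem 3.3).
- If no two problems are assumed to share a solution and the resolvent parameters are constant, both relaxations must oscillate. The critical decay exponent of the oscillation falls from $1/2$ to $1/4$ when the effective forward step reaches the cocoercivity constant (Theorem 3.4 and Corollary 3.5).

Section 2 collects the tools and Section 3 proves these results. Section 4 gives examples and treats Hölder operators. Section 5 contains applications.

## 2 Preliminaries

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces. An operator $S$ with $\operatorname{Fix}S\ne\emptyset$ is *$\Bbbk$-demicontractive* if
$$\|Sx-z\|^2\le\|x-z\|^2+\Bbbk\|x-Sx\|^2\qquad(x\in\mathcal H_1,\ z\in\operatorname{Fix}S).$$
An operator $\mathcal B$ is *$\gamma$-cocoercive* if $\langle x-y,\mathcal Bx-\mathcal By\rangle\ge\gamma\|\mathcal Bx-\mathcal By\|^2$ for all $x,y$.

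Every bifunction $F:C\times C\to\mathbb R$ is assumed to vanish on the diagonal, to be monotone, to be upper hemicontinuous in its first argument, and to be convex and lower semicontinuous in its second. By [8], for $u>0$ and $x\in\mathcal H_1$ there is a unique $z=T^F_ux\in C$ with
$$F(z,y)+u^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
The map $T_u^F$ is firmly nonexpansive, and its fixed point set is $EP(F)=\{z\in C:F(z,\cdot)\ge0\}$.

Fix $\Bbbk\in[0,1)$ and $\gamma,\delta>0$. A *problem* consists of the spaces and sets above, together with:

- **(H1)** bifunctions $F_1$ on $C$ and $F_2$ on $Q$;
- **(H2)** a bounded linear map $\hbar:\mathcal H_1\to\mathcal H_2$ with $\delta\|\hbar\|^2<1$;
- **(H3)** a maximal monotone operator $\mathcal A$ on $\mathcal H_1$ and a $\gamma$-cocoercive operator $\mathcal B:\mathcal H_1\to\mathcal H_1$;
- **(H4)** a continuous $\Bbbk$-demicontractive operator $S:\mathcal H_1\to\mathcal H_1$.

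Put
$$\Omega=EP(F_1)\cap\hbar^{-1}(EP(F_2)),\qquad Z=(\mathcal A+\mathcal B)^{-1}(0),\qquad \Gamma=\Omega\cap\operatorname{Fix}S\cap Z.$$
For $(u,\beta,\lambda,m)\in\Pi:=(0,\infty)\times(0,1-\Bbbk)\times(0,1)\times(0,2\gamma)$, define
$$L_u=T^{F_1}_u\big(Id-\delta\hbar^*(Id-T_u^{F_2})\hbar\big),\qquad S_\beta=(1-\beta)Id+\beta S,$$
$$J_m=(Id+m\mathcal A)^{-1}(Id-m\mathcal B),\qquad G_{\lambda,m}=\lambda Id+(1-\lambda)J_m.$$
Recall that $J_m$ is nonexpansive and $\operatorname{Fix}J_m=Z$ [5].

**Definition 1.** For $q\ge2$, let $\mathcal V_q$ be the class of sequences $(f_k)$ in a Hilbert space such that
$$\sup\sum_i\|f_{k_{i+1}}-f_{k_i}\|^q<\infty,$$
where the supremum runs over all finite increasing sequences of indices. Members of $\mathcal V_2$ have *finite quadratic variation*.

The following facts are immediate. Sequences in $\mathcal V_q$ are Cauchy. The class contains all bounded monotone real sequences and all square-summable sequences. It is stable under sums, Lipschitz functions of finitely many members, and changes of finitely many terms. For $0<\alpha\le1$, an $\alpha$-Hölder image of a sequence in $\mathcal V_2$ lies in $\mathcal V_{2/\alpha}$.

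**Lemma 2.1.** *Let $(f_k)\in\mathcal V_q$ and $\varepsilon>0$. There are $K>0$ and $d_k>0$ with $\sum_kd_k=1$ such that*
$$e^{-\varepsilon}\le\frac{d_{k+1}}{d_k}\le e^{\varepsilon},\qquad \|f_j-f_k\|^q\le K\sum_{i=k}^{j-1}d_i\quad(k<j).$$

*Proof.* Let $V_k$ be the supremum in Definition 1 restricted to indices at most $k$. Then $(V_k)$ is bounded and $\|f_j-f_k\|^q\le V_j-V_k$. Take
$$d_k=K^{-1}\sum_{i\ge1}e^{-\varepsilon|k-i|}\big(V_{i+1}-V_i+2^{-i}\big),$$
where $K$ normalizes the sum. ∎

**Lemma 2.2** (Kirszbraun, Minty [12]). *For $0<\alpha\le1$, an $\alpha$-Hölder map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**Lemma 2.3.**

(a) *The maps $(x,u)\mapsto L_ux$ and $(x,m)\mapsto J_mx$ are Lipschitz when $x$ ranges over a bounded set and the parameter over a compact subset of its range.*

(b) *Associate $\Omega$, $\operatorname{Fix}S$ and $Z$ with $L_u$, $S_\beta$ and $G_{\lambda,m}$, respectively. Consider a composition of one or more of these operators whose associated sets have a common point. It is quasi-nonexpansive, and its fixed point set is the intersection of those sets.*

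(c) *If $(1-\lambda)m<\gamma$, there is $K$ such that $\|w-w'\|\le K\|G_{\lambda,m}w-G_{\lambda,m}w'\|$ for all $w,w'$.*

*Proof.* (a) Both maps are uniformly Lipschitz in $x$. If $z=T^F_ux$, then $z=T^F_{u'}\big(z+\frac{u'}u(x-z)\big)$. If $z=J_mx$, then $z=(Id+m'\mathcal A)^{-1}\big(z+\frac{m'}m(x-z)-m'\mathcal Bx\big)$. Hence
$$\|T^F_{u'}x-T^F_ux\|\le\Big|1-\frac{u'}u\Big|\,\|x-T^F_ux\|,\qquad \|J_{m'}x-J_mx\|\le\Big|1-\frac{m'}m\Big|\,\|x-J_mx\|.$$
Fixing $u$ and $m$ first shows that the residuals are uniformly bounded on the sets in question. The assertion follows.

(b) For $z$ in the respective set, expansion of the squares gives
$$\begin{aligned}
\|L_ux-z\|^2&\le\|x-z\|^2-\delta(2-\delta\|\hbar\|^2)\|\hbar x-T_u^{F_2}\hbar x\|^2-\|x'-T_u^{F_1}x'\|^2,\\
\|S_\beta x-z\|^2&\le\|x-z\|^2-\beta(1-\Bbbk-\beta)\|x-Sx\|^2,\\
\|G_{\lambda,m}x-z\|^2&\le\|x-z\|^2-\lambda(1-\lambda)\|x-J_mx\|^2,
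\end{aligned}$$
where $x'=x-\delta\hbar^*(\hbar x-T_u^{F_2}\hbar x)$. Each operator fixes its set pointwise and moves every other point strictly closer to $z$. Apply this to the factors in turn.

(c) Put $\mu=1-\lambda$, and let $\Delta w,\Delta G,\Delta J,\Delta\mathcal B$ denote the differences at $w$ and $w'$. Monotonicity of $\mathcal A$ gives $\langle\Delta J,\Delta w-m\Delta\mathcal B-\Delta J\rangle\ge0$. Multiplying by $\mu^2$, we obtain
$$\langle\Delta G-\lambda\Delta w,\ \Delta w-\mu m\Delta\mathcal B-\Delta G\rangle\ge0.$$
Since $\|\Delta\mathcal B\|\le\|\Delta w\|/\gamma$, it follows that $\lambda(1-\mu m/\gamma)\|\Delta w\|^2\le3\|\Delta G\|\|\Delta w\|$. ∎

## 3 Algorithm and convergence analysis

A *schedule* is a sequence $(u_k,\beta_k,\lambda_k,m_k)_{k\ge1}$ in a compact subset of $\Pi$.

---

**Algorithm 1** ([2, Algorithm 2])

*Initialization.* Take $x_0,x_1\in C_1:=C$, a schedule and a bounded real sequence $(\Theta_k)$.

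*Step 1.* Compute
$$b_k=x_k+\Theta_k(x_k-x_{k-1}),\quad \ell_k=L_{u_k}b_k,\quad w_k=S_{\beta_k}\ell_k,\quad y_k=G_{\lambda_k,m_k}w_k.$$

*Step 2.* Put $C_{k+1}=\{z\in C_k:\|y_k-z\|\le\|b_k-z\|\}$. Stop if this set is empty. Otherwise put $x_{k+1}=P_{C_{k+1}}x_1$ and repeat.

---

The cut printed in [2] has an unknown solution $\hat x$ on its right-hand side, which we read as $z$. The set $C_1$ is not specified there. We take $C_1=C$ as in [16], and Lemma 3.2 uses this choice. We omit the stopping test of [2], which can only be met at a point of $\Gamma$ when $\Omega\ne\emptyset$. Finite families of operators are discussed in Remark 3.6.

The first result is a form of the standard trichotomy [4, 14].

**Proposition 3.1.** *Either Algorithm 1 stops, or $\|x_k\|\to\infty$, or $(x_k)$ converges strongly to some $\bar x$. In the last case $(x_k),(b_k),(y_k)\in\mathcal V_2$ and*
$$\sum_k\big(\|x_{k+1}-x_k\|^2+\|b_k-x_k\|^2+\|y_k-b_k\|^2\big)<\infty.\tag{1}$$
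*If $\Gamma\neq\emptyset$, the last case occurs and $\bar x=P_\Gamma x_1$.*

*Proof.* Suppose that the algorithm does not stop. For $j\ge k$ we have $x_j\in C_k$ and $x_k=P_{C_k}x_1$, so
$$\|x_j-x_k\|^2\le\|x_j-x_1\|^2-\|x_k-x_1\|^2.$$
Thus either $\|x_k\|\to\infty$ or $(x_k)\in\mathcal V_2$. Since $x_{k+1}\in C_{k+1}$, we have $\|y_k-b_k\|\le2\|b_k-x_{k+1}\|$. In the second case, this inequality and the boundedness of $(\Theta_k)$ give (1). Hence $(b_k),(y_k)\in\mathcal V_2$.

If $\Gamma\ne\emptyset$, Lemma 2.3(b) gives $\Gamma\subseteq C_k$ for all $k$. The run therefore converges, and $\|\bar x-x_1\|\le\operatorname{dist}(x_1,\Gamma)$. For a cluster point $(u,\beta,\lambda,m)$ of the schedule, (1) and continuity yield $G_{\lambda,m}S_\beta L_u\bar x=\bar x$. By Lemma 2.3(b), $\bar x\in\Gamma$. ∎

**Definition 2.** Let $\mathcal P$ be the class of problems in which $S$ is Lipschitz on bounded sets and each of $\Omega$, $\operatorname{Fix}S$, $Z$ is nonempty. Let $\mathcal P_0$ be the subclass with $\Omega\cap\operatorname{Fix}S\ne\emptyset$. A schedule is *reliable* for a class if every convergent run has its limit in $\Gamma$, for all problems in the class, all starting points and all bounded $(\Theta_k)$.

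With a reliable schedule, the run converges to $P_\Gamma x_1$ if $\Gamma\ne\emptyset$, and it stops or tends to infinity if $\Gamma=\emptyset$.

Our counterexamples come from the next lemma. It turns a path of fixed points of scalar maps into a run of Algorithm 1. The general device of prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [9]. Here the residuals are almost normal to the plane $C$, so that very small residuals produce prescribed cuts inside $C$.

**Lemma 3.2.** *Fix a schedule, $\sigma\in\{0,\frac12\}$ and $c,t\in\mathbb R$. Let either $\zeta_k=\lambda_k$ for all $k$, or $\zeta_k=1-\tau(1-\lambda_k)m_k$ for all $k$, where $\tau\in[0,1/\gamma]$. Put*
$$g_k(s)=t+\zeta_k\big((1-\sigma\beta_k)(s+c)-t\big),\qquad\kappa_k=1-\zeta_k(1-\sigma\beta_k).$$
*Assume that:*

1. *$\inf_k\kappa_k>0$, and the fixed points $f_k$ of the maps $g_k$ form a sequence in $\mathcal V_2$;*
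2. *either $c\ne0$ and $(u_k)$ is constant, or $c=0$, $\sigma t\ne0$ and $\zeta_k=\lambda_k$ for all $k$.*

*Then some problem in $\mathcal P$, with $\mathcal H_1=\mathbb R^3$ and firmly nonexpansive $S$, has a run with $\Theta_k\equiv0$ that converges to a point outside $\Gamma$. If $c=0$, the problem belongs to $\mathcal P_0$.*

*Proof.* Changing the signs of $c$ and $t$ if necessary, assume $c\ge0$. Let $e_1,e_2,e_3$ be the standard basis, write $x^{(1)}=\langle x,e_1\rangle$, and put $C=\mathbb R^2\times\{0\}$.

Set $\varepsilon=\inf_k\beta_k/250$, and take $(d_k)$ from Lemma 2.1 with $q=2$. Let $\eta>0$ be sufficiently small. Below, the constants in $O(\cdot)$ are independent of $\eta$ and of all indices. Define
$$r_1=0,\qquad r_{k+1}=r_k+\beta_kd_k,\qquad p_k=\eta e^{-2\varepsilon k}d_k.$$
Then $r_k<1$, and for $k<j$,
$$p_k-p_j\ge\tfrac{\varepsilon}2p_k,\qquad d_k+d_j+|f_j-f_k|^2=O(r_j-r_k).\tag{2}$$

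*Step 1. Construction of the orbit.* Consider the system
$$s_k=\eta f_k-\frac{(1-\zeta_k)\beta_kp_k}{\kappa_kr_{k+1}}\,(s_{k+1}-s_1)\qquad(k\ge1).\tag{3}$$
Since $|\zeta_k|\le1$ and $r_{k+1}\ge r_2>0$, the fraction is $O(\eta d_k)$. The contraction principle in $\ell^\infty$ gives a solution with $s_k=O(\eta)$, and then $s_k=\eta f_k+O(\eta^2d_k)$. By (2),
$$|s_j-s_k|^2=O(\eta^2)(r_j-r_k)\qquad(k<j).$$

For $k\ge2$ put
$$\xi_k=\frac{s_k-s_1}{r_k}=O(\eta),\qquad v_k=\Big(\xi_k,\sqrt{1-\xi_k^2},\,0\Big),$$
and put $v_1=v_2$. Using $r_2\le r_k<1$ for $k\ge2$, we obtain
$$\|v_j-v_k\|^2=O(\eta^2)(r_j-r_k)\qquad(1\le k\le j).$$

Define $x_k=s_1e_1+r_kv_k\in C$. These points are distinct, they converge to some $\bar x$, and $x_k^{(1)}=s_k$. Since the $v_i$ are unit vectors,
$$\langle x_j-x_k,v_i\rangle=r_j-r_k-\tfrac12r_j\|v_j-v_i\|^2+\tfrac12r_k\|v_k-v_i\|^2.$$
By (2), $r_{j+1}-r_k=O(r_j-r_k)$ for $k<j$. Hence
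$$\langle x_j-x_k,v_i\rangle=(1+O(\eta^2))(r_j-r_k)\qquad(k<j,\ k\le i\le j+1).\tag{4}$$

*Step 2. Construction of the residuals.* Put
$$h_k=\langle x_{k+1}-x_k,v_{k+1}\rangle=(1+O(\eta^2))\beta_kd_k,$$
$$\omega_k=\Big(\frac{2p_kh_k}{\beta_k}-p_k^2\Big)^{1/2}=(1+O(\eta))\sqrt{2\eta}\,e^{-\varepsilon k}d_k,\qquad D_k=p_kv_{k+1}+\omega_ke_3.$$
Then
$$\beta_k\|D_k\|^2=2p_kh_k.\tag{5}$$
For small $\eta$ we have $|\omega_k-\omega_{k+1}|\le3\varepsilon\omega_k$ and $\omega_k^2\le3p_kd_k$. Also $p_k\le\eta d_k$ and $\beta_k\ge250\varepsilon$. Together with (2), this gives
$$\|D_k-D_{k+1}\|^2\le4p_k^2+9\varepsilon^2\omega_k^2\le28\varepsilon^2p_kd_k\le\tfrac14(r_{k+1}-r_k)(p_k-p_{k+1}).$$
The triangle and Cauchy–Schwarz inequalities now yield
$$\|D_k-D_j\|^2\le\tfrac14(r_j-r_k)(p_k-p_j)\qquad(k<j).$$
By (4) and (2), it follows that
$$\begin{aligned}
\langle x_j-x_k,D_k-D_j\rangle&=(r_j-r_k)\big(p_k-p_j+O(\eta^2)p_k\big)\\
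&\ge\tfrac12(r_j-r_k)(p_k-p_j)\ \ge\ 2\|D_k-D_j\|^2.
\end{aligned}\tag{6}$$
For $z^*=(-\eta c,7,0)$ we also have, by (5),
$$\langle z^*-x_k,D_k\rangle\ge5p_k\ge2\|D_k\|^2.\tag{7}$$

Define $D(x_k)=D_k$ and $D(z^*)=0$. Inequalities (6) and (7) say that $Id+4D$ is nonexpansive on these points. By Lemma 2.2, $D$ extends to $\mathbb R^3$ so that $-D$ is $2$-cocoercive.

*Step 3. Construction of the problem.* Put
$$Sx=x-\sigma x^{(1)}e_1+D(x-\eta ce_1).$$
The operator $Id-S$ is a sum of two $2$-cocoercive operators, so it is $1$-cocoercive. Thus $S$ is firmly nonexpansive. It fixes $7e_2\in C$.

Take $\mathcal H_2=Q=\mathbb R$, $F_2=0$, any $\hbar$ satisfying (H2), and
$$F_1(x,y)=\frac{\eta c}{u_1}\big(|y^{(1)}-1|-|x^{(1)}-1|\big).$$
If $c=0$, then $\Omega=C$ and $L_{u_k}=P_C$. If $c>0$, then $\Omega=\{x\in C:x^{(1)}=1\}$, and $L_{u_k}$ acts on $C$ by soft thresholding of the first coordinate towards $1$. In both cases $L_{u_k}x_k=x_k+\eta ce_1$ for small $\eta$.

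If $\zeta_k=\lambda_k$ for all $k$, let $\mathcal B=0$ and let $\mathcal A$ be the normal cone of the plane $\{x^{(1)}=\eta t\}$. Otherwise let $\mathcal A=0$ and $\mathcal Bx=\tau(x^{(1)}-\eta t)e_1$. In either case (H3) holds and $Z\ne\emptyset$. The map $G_{\lambda_k,m_k}$ replaces $w^{(1)}$ by $\eta t+\zeta_k(w^{(1)}-\eta t)$ and leaves the other coordinates unchanged. The problem lies in $\mathcal P$, and in $\mathcal P_0$ if $c=0$.

*Step 4. The algorithm generates $(x_k)$.* For the input $b_k=x_k$ we obtain
$$w_k=x_k+\eta ce_1-\sigma\beta_k(s_k+\eta c)e_1+\beta_kD_k.$$
Using $g_k(s)-s=\kappa_k(f_k-s)$ and then (3), we find
$$y_k^{(1)}=s_k+\kappa_k(\eta f_k-s_k)+\zeta_k\beta_kp_k\xi_{k+1}=s_k+\beta_kp_k\xi_{k+1}.$$
Hence $y_k=x_k+\beta_kD_k$. By (5), for $z\in C$,
$$\|y_k-z\|\le\|x_k-z\|\iff\langle z-x_{k+1},v_{k+1}\rangle\ge0.$$
By (4), this half-plane contains every $x_j$ with $j\ge k+1$. Its point nearest to $x_1$ is $x_{k+1}$, because $x_{k+1}-x_1=r_{k+1}v_{k+1}$. Induction gives $P_{C_{k+1}}x_1=x_{k+1}$ for all $k$.

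*Step 5. The limit is not a solution.* If $c>0$, then $\bar x^{(1)}=O(\eta)$, so $\bar x\notin\Omega$. If $c=0$, note that $D(\bar x)=\lim_kD_k=0$. Then $\bar x\in\operatorname{Fix}S$ forces $\bar x^{(1)}=0$, while $\bar x\in Z$ forces $\bar x^{(1)}=\eta t\ne0$. Thus $\bar x\notin\Gamma$ in both cases. ∎

**Theorem 3.3.** *Suppose that $(u_k)$, $(\beta_k)$ and $(m_k)$ have finite quadratic variation. The schedule is reliable for $\mathcal P_0$ if and only if $(\lambda_k)$ has infinite quadratic variation.*

*Moreover, every schedule with $(\beta_k),(\lambda_k)\in\mathcal V_2$ is unreliable for $\mathcal P_0$, whatever $(u_k)$ and $(m_k)$ are. This includes all schedules with monotone $(\beta_k)$ and $(\lambda_k)$.*

*Proof.* *Step 1. Sufficiency.* Let $(\lambda_k)\notin\mathcal V_2$ and $x_k\to\bar x$. By Proposition 3.1 and Lemma 2.3(a), the sequences $(y_k)$, $(w_k)$ and $z_k:=J_{m_k}w_k-w_k$ belong to $\mathcal V_2$. We have
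$$y_k-w_k=(1-\lambda_k)z_k.$$
If $\lim_kz_k\ne0$, then $1-\lambda_k=\|y_k-w_k\|/\|z_k\|$ for large $k$, with a denominator bounded away from zero. This would put $(\lambda_k)$ in $\mathcal V_2$. Hence $z_k\to0$ and $w_k\to\bar x$.

Let $u,\beta,m$ be the limits of the other parameters. Then $J_m\bar x=\bar x$ and $S_\beta L_u\bar x=\bar x$. Since $\Omega\cap\operatorname{Fix}S\ne\emptyset$, Lemma 2.3(b) gives $\bar x\in\Gamma$.

*Step 2. Necessity.* Let $(\beta_k),(\lambda_k)\in\mathcal V_2$. Apply Lemma 3.2 with $c=0$, $t=1$, $\sigma=\frac12$ and $\zeta_k=\lambda_k$. Here $\kappa_k\ge1-\lambda_k$, and
$$f_k=\frac{1-\lambda_k}{1-\lambda_k+\lambda_k\beta_k/2}$$
is a Lipschitz function of $(\beta_k,\lambda_k)$. ∎

We now drop the assumption $\Omega\cap\operatorname{Fix}S\neq\emptyset$. Call a schedule *rectangular*, with base $(\beta,\lambda)$ and sides $(a_n)$, $(a_n')$, if for every $n$ the pairs $(\beta_k,\lambda_k)$ at the steps $k=4n-3,\dots,4n$ are
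$$(\beta,\lambda),\qquad(\beta+a_n,\lambda),\qquad(\beta,\lambda+a_n'),\qquad(\beta+a_n,\lambda+a_n').$$

**Theorem 3.4.** *Let $u_k\equiv u$ and $m_k\equiv m$, and let $(u,\beta,\lambda,m)\in\Pi$.*

(i) *An arbitrary such schedule is unreliable for $\mathcal P$ if $(\beta_k)\in\mathcal V_2$, or if $(\lambda_k)\in\mathcal V_2$, or if*
$$(1-\lambda)m\ge\gamma\quad\text{and}\quad\sum_k(\beta_k-\beta)^2(\lambda_k-\lambda)^2<\infty.\tag{8}$$

(ii) *If $(1-\lambda)m<\gamma$, a rectangular schedule with base $(\beta,\lambda)$ is reliable for $\mathcal P$ if and only if*
$$\sum_na_n^2=\infty\quad\text{and}\quad\sum_n(a_n')^2=\infty.$$

(iii) *If $(1-\lambda)m\ge\gamma$, a rectangular schedule with base $(\beta,\lambda)$ is reliable for $\mathcal P$ if and only if*
$$\sum_n(a_na_n')^2=\infty.$$

*Proof.* *Step 1. Proof of (i).* We apply Lemma 3.2 three times, always with $c=1$.

If $(\beta_k)\in\mathcal V_2$, take $\sigma=\frac12$ and $\tau=t=0$. Then $\kappa_k=\beta_k/2$ and $f_k=2/\beta_k-1$.

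If $(\lambda_k)\in\mathcal V_2$, take $\sigma=t=0$ and $\zeta_k=\lambda_k$. Then $\kappa_k=1-\lambda_k$ and $f_k=\lambda_k/(1-\lambda_k)$.

If (8) holds, take $\sigma=\frac12$, $t=2/\beta-1$ and $\tau=1/((1-\lambda)m)\le1/\gamma$. Then $\zeta_k=(\lambda_k-\lambda)/(1-\lambda)\le1$, so $\kappa_k\ge\beta_k/2$. Moreover,
$$f_k-t=\frac{g_k(t)-t}{\kappa_k}=-\frac{(\beta_k-\beta)(\lambda_k-\lambda)}{\beta(1-\lambda)\kappa_k}$$
is square-summable.

In each case $(f_k)\in\mathcal V_2$. This proves (i), and hence the necessity in (ii) and (iii).

*Step 2. Estimates on one rectangle.* Consider a rectangular schedule and a run with $x_k\to\bar x$. Put
$$z_n=x_{4n},\qquad l_n=L_uz_n,\qquad W_n^0=S_\beta l_n,\qquad W_n^1=S_{\beta+a_n}l_n.$$
The maps $b_k\mapsto y_k$ are uniformly Lipschitz on bounded sets. Replace $b_k$ by $z_n$ in the four steps of the $n$th rectangle. By (1), there is a square-summable sequence $(\rho_n)$ such that
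$$\|G_{\lambda,m}W_n^i-z_n\|\le\rho_n,\qquad\|G_{\lambda+a_n',m}W_n^i-z_n\|\le\rho_n\qquad(i=0,1).\tag{9}$$
Subtracting the two vectors in (9) gives
$$|a_n'|\,\|J_mW_n^i-W_n^i\|\le2\rho_n.\tag{10}$$
Since $\|W_n^i-z_n\|\le\rho_n+\|J_mW_n^i-W_n^i\|$, we get $|a_n'|\,\|W_n^i-z_n\|\le3\rho_n$. As $W_n^1-W_n^0=a_n(Sl_n-l_n)$, it follows that
$$|a_na_n'|\,\|Sl_n-l_n\|\le6\rho_n.\tag{11}$$
If $(1-\lambda)m<\gamma$, then (9) and Lemma 2.3(c) also give
$$|a_n|\,\|Sl_n-l_n\|\le2K\rho_n.\tag{12}$$

*Step 3. Sufficiency.* We have $l_n\to\bar l:=L_u\bar x$ and $W_n^0\to\bar w:=S_\beta\bar l$. Under the condition in either (ii) or (iii), $(a_n')$ is not square-summable. So (10) forces $J_m\bar w=\bar w$, and (9) then gives $\bar w=\bar x$.

In the same way, (12) in case (ii) and (11) in case (iii) force $S\bar l=\bar l$. Hence $\bar l=\bar w=\bar x$, and this point is fixed by $L_u$, $S$ and $J_m$. Since $\Omega\ne\emptyset$, Lemma 2.3(b) gives $\bar x\in\Omega$. Thus $\bar x\in\Gamma$. ∎

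The resulting exponents are optimal among all schedules with constant $u$ and $m$, rectangular or not.

**Corollary 3.5.** *Let $(u,\beta,\lambda,m)\in\Pi$ and $\nu>0$. There is a schedule reliable for $\mathcal P$ with $u_k\equiv u$, $m_k\equiv m$ and $|\beta_k-\beta|+|\lambda_k-\lambda|=O(k^{-\nu})$ if and only if*
$$\nu\le\begin{cases}1/2,&(1-\lambda)m<\gamma,\\[2pt]1/4,&(1-\lambda)m\ge\gamma.\end{cases}$$

*Proof.* Above these values, Theorem 3.4(i) applies. At or below them, take a rectangular schedule with $a_n=a_n'=an^{-\nu}$, where $a>0$ is small. ∎

**Remark 3.6.** Theorem 3.4 and Corollary 3.5 extend to a finite family $S_1,\dots,S_N$ of operators of the kind allowed in $\mathcal P$. Use blocks of $4N$ steps that pair each corner of the $n$th rectangle with each $S_i$. Steps 2 and 3 then apply to each $i$, and the counterexamples take $S_1=\dots=S_N$.

Since the counterexamples have $\Theta_k\equiv0$, all our criteria are unchanged if one imposes the condition $\sum_k\Theta_k\|x_k-x_{k-1}\|<\infty$ of [2].

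## 4 Examples and further results

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$, $F_1=F_2=0$, $S\equiv1$ and $\mathcal B=0$, and let $\mathcal A$ be the normal cone of $\{0\}$. Then $\Gamma=\emptyset$. Take $\Bbbk=0$, $\beta_k\equiv\frac12$, $\Theta_k\equiv0$ and $x_1=0$, so that $y_k=\lambda_k(x_k+1)/2$.

With $\lambda_k\equiv\frac12$ we get $x_k=\frac13\big(1-(\frac58)^{k-1}\big)$. The run converges linearly to $\frac13$, which lies in neither $\operatorname{Fix}S$ nor $Z$.

With $\lambda_1=\frac34$ and $\lambda_2=\frac14$, the first two cuts are $z\ge\frac{48}{256}$ and $z\le\frac{43}{256}$. Thus $C_3=\emptyset$.

**Example 4.2.** Keep $u_k,\beta_k,m_k$ constant and let $\nu>0$. By Theorem 3.3, the choice $\lambda_k=\frac12+\frac14(-1)^kk^{-\nu}$ is reliable for $\mathcal P_0$ exactly when $\nu\le\frac12$. So infinite total variation does not suffice. The choice $\lambda_k=\frac12+\frac14\sin(\log k)$ is reliable, although its consecutive increments are square-summable.

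**Example 4.3.** The assumption $\Omega\ne\emptyset$ cannot be removed. In $\mathbb R$, take $C=\{0\}$, $Q=\{1\}$, $F_1=F_2=0$, $S=Id$ and $\mathcal A=\mathcal B=0$. Then $\Gamma=\emptyset$, but $x_k=y_k=0$ for every schedule.

The next result shows exactly how the criterion depends on the regularity of $S$.

**Theorem 4.4.** *Let $0<\alpha\le1$, and let $\mathcal P_0^\alpha$ be defined as $\mathcal P_0$, with "$\alpha$-Hölder" in place of "Lipschitz". A schedule with constant $u_k,\beta_k,m_k$ is reliable for $\mathcal P_0^\alpha$ if and only if $(\lambda_k)\notin\mathcal V_{2/\alpha}$.*

*Proof.* *Step 1. Sufficiency.* Along a convergent run, $w_k$ and $J_mw_k-w_k$ are $\alpha$-Hölder functions of $b_k$. They therefore lie in $\mathcal V_{2/\alpha}$, as does $(y_k)$. Step 1 of the proof of Theorem 3.3 applies with $\mathcal V_{2/\alpha}$ in place of $\mathcal V_2$.

*Step 2. Necessity.* Let $(\lambda_k)\in\mathcal V_{2/\alpha}$, and take $(d_k)$ from Lemma 2.1 with $\varepsilon=1$. Let $\mathcal H_1=C=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Take $Q=\mathcal H_2$, $F_1=F_2=0$ and $\mathcal B=0$, and let $\mathcal A$ be the normal cone of $\{0\}$. Put
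$$x_k=e_0+\sum_{1\le i<k}\sqrt{d_i}\,e_i,\qquad y_k=2x_{k+1}-x_k,\qquad U(x_k)=\frac{y_k/\lambda_k-x_k}{\beta}.$$
Since $\|x_j-x_k\|^2=\sum_{i=k}^{j-1}d_i\le1$ for $k<j$, we have
$$|\lambda_j-\lambda_k|=O(\|x_j-x_k\|^\alpha),\qquad\|y_j-y_k\|=O(\|x_j-x_k\|).$$
So $U$ is bounded and $\alpha$-Hölder on the orbit, and $\langle U(x_k),e_0\rangle=(1/\lambda_k-1)/\beta$ has a positive lower bound. Extend $U$ by Lemma 2.2, and project its values onto the closed convex hull of $\{U(x_k)\}$. All three properties persist.

Let $z=Me_0$. For large $M>3$, we have $\|x+U(x)-z\|<\|x-z\|$ whenever $\|x\|\le3$. Let $\chi:\ell^2\to[0,1]$ be Lipschitz, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. Define
$$Sx=\chi(x)\big(x+U(x)\big)+\big(1-\chi(x)\big)z.$$
This map is $\alpha$-Hölder and quasi-nonexpansive, with $\operatorname{Fix}S=\{z\}$. Hence the problem lies in $\mathcal P_0^\alpha$, and $\Gamma=\emptyset$ because $Z=\{0\}$.

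With $\Theta_k\equiv0$, the input $x_k$ produces $w_k=y_k/\lambda_k$ and the output $y_k$. The $k$th cut is $\{x:\langle x,e_k\rangle\ge\sqrt{d_k}\}$. The algorithm therefore generates the convergent sequence $(x_k)$. ∎

## 5 Applications

If $C$ is bounded, a run cannot tend to infinity. A reliable schedule then certifies inconsistency after finitely many steps.

### 5.1 Split feasibility and convex minimization

**Corollary 5.1.** *Let $C$ be bounded and $\Omega=C\cap\hbar^{-1}(Q)\ne\emptyset$. Let $f$ be proper, convex and lower semicontinuous, let $g$ be convex with a $1/\gamma$-Lipschitz gradient, and suppose that $f+g$ has a minimizer. Run Algorithm 1 with*
$$F_1=F_2=0,\qquad S=Id,\qquad\mathcal A=\partial f,\qquad\mathcal B=\nabla g,$$
*and a schedule with constant $u_k,\beta_k,m_k$ and $(\lambda_k)\notin\mathcal V_2$. If $\Omega$ contains no minimizer of $f+g$, the algorithm stops. Otherwise it converges strongly to the minimizer in $\Omega$ nearest to $x_1$.*

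*Proof.* The gradient $\nabla g$ is $\gamma$-cocoercive and $Z=\operatorname{argmin}(f+g)$ [5]. Apply Proposition 3.1 and Theorem 3.3. ∎

### 5.2 Variational inequalities

**Corollary 5.2.** *Consider a problem in $\mathcal P$ with bounded $C$, where $\mathcal A$ is the normal cone of a closed convex set $E$. Use a rectangular schedule with constant $u,m$ and sides $a_n=a_n'=an^{-1/4}$, where $a>0$. Algorithm 1 stops if and only if no point of $\Omega\cap\operatorname{Fix}S$ solves the variational inequality for $\mathcal B$ on $E$.*

*Proof.* The solution set of the variational inequality is $Z$. Apply Proposition 3.1 and Theorem 3.4. ∎

## 6 Conclusions

For separately solvable problems with a demicontractive operator that is Lipschitz on bounded sets, the assumption $\Gamma\ne\emptyset$ in [2] can be replaced by oscillation of the relaxation parameters. The algorithm then decides whether a common solution exists. In the setting of Theorem 3.3, the exact requirement is infinite quadratic variation. For three separately solvable problems and constant resolvent parameters, the optimal decay exponent is $1/2$ or $1/4$, according to whether $(1-\lambda)m<\gamma$.

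The necessity results use zero inertia and the single cut of Algorithm 1, and those in $\mathbb R^3$ also use $C_1=C$. We have not characterized reliability for arbitrary joint oscillations of all four parameters.

## References

1. Aoyama, K., Kohsaka, F., Takahashi, W.: Shrinking projection methods for firmly nonexpansive mappings. Nonlinear Anal. **71**, e1626–e1632 (2009)
2. Arfat, Y., Kumam, P., Khan, M.A.A., Ngiamsunthorn, P.S., Kaewkhao, A.: An inertially constructed forward–backward splitting algorithm in Hilbert spaces. Adv. Differ. Equ. **2021**, 124 (2021)
3. Baillon, J.-B., Combettes, P.L., Cominetti, R.: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400–408 (2012)
4. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
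5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
6. Censor, Y., Eggermont, P.P.B., Gordon, D.: Strong underrelaxation in Kaczmarz's method for inconsistent systems. Numer. Math. **41**, 83–92 (1983)
7. Cheney, W., Goldstein, A.A.: Proximity maps for convex sets. Proc. Am. Math. Soc. **10**, 448–450 (1959)
8. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
9. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
10. Hicks, T.L., Kubicek, J.D.: On the Mann iteration process in a Hilbert space. J. Math. Anal. Appl. **59**, 498–504 (1977)
11. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
12. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334–339 (1970)
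13. Moudafi, A.: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
14. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
15. Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
16. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
17. Tan, B., Zhou, Z., Qin, X.: Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems. arXiv:2004.04326 (2020)
18. Wiener, N.: The quadratic variation of a function and its Fourier coefficients. J. Math. Phys. (MIT) **3**, 72–94 (1924)
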